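# Edges without Center Points: Exact Factorization with Two Nonzeros per Row in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative matrix factorization (NMF) $M=AW$ places the rows of $M$ in an unknown simplex. The Face-Intersect method recovers this simplex when suitable faces contain many data points, including a center point, and the remaining data are in general position.

We study the first case beyond vertices: all data lie exactly on edges, but there may be only one point on an edge and arbitrary coincidences among the points. We give a deterministic algorithm, using polynomially many operations over any field, that decides whether a matrix of rank $r$ has a factorization of inner dimension $r$ with at most two nonzeros in each row of $A$, and finds one. No signs are prescribed. Equivalently, it recognizes the matrices that row operations can turn into generalized network matrices, also called frame matrices. On rational input it runs in expected polynomial time, without error.

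When the sparse factorization is unique, this recovers the NMF. We also show that the decision problem becomes NP-hard if three nonzeros are allowed, or if both factors must be nonnegative.

## Notation

Let $V$ be a finite-dimensional vector space over a field $K$. A *point* is a nonzero vector up to scaling, and a *line* is a two-dimensional subspace. Affine lines are always called affine.

A *frame* is a basis of $V$ up to scaling, and its members are *vertices*. A *face* is a subspace spanned by vertices, and a *facet* is a face of codimension one. A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates in the frame. Until Section 4.4, running time counts field operations and equality tests.

# Chapter 1. Introduction

NMF is NP-hard [2], but becomes tractable when the vertices of the simplex occur among the data [3]. Ge and Zou [4] went further by finding higher-dimensional faces and intersecting them. The thesis [1] replaces their face-finding step by one quadratic program.

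Both face-finding procedures start from a *center*, a data point lying among other data points of the same face. The experiments in [1] suggest that this requirement limits the method. It can fail already for edges: if all data lie on edges, one to an edge, then no data point is a convex combination of the others. We ask what can be computed from the incidences alone.

## 1.1 The factorization model

**Definition 1.** Let $M\in K^{n\times m}$ have rank $r$. A *$k$-sparse factorization* is an identity $M=AW$ with $A\in K^{n\times r}$ and $W\in K^{r\times m}$, in which every row of $A$ has at most $k$ nonzero entries.

The rows of $W$ form a frame of the row space of $M$. The case $k=2$ has been studied under several names.

- **Sparse factorization.** Known recovery algorithms use well-filled faces [1, 4, 5] or random coefficients [6].
- **Hidden networks.** After transposing, the question is whether row operations can turn a system of equations into that of a generalized flow problem. Ordinary networks were settled by Tutte [7] and by Bixby and Cunningham [8]. Algorithms for generalized networks were given in the bicircular case, where no cycle has gain one [9, 10]. Musitelli [11] treated binet matrices, which come from bidirected graphs.
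- **Frame matroids.** Matrices with at most two nonzeros per column are called frame matrices. Chen and Whittle [12] showed that frame matroids cannot be recognized with polynomially many rank queries. Our algorithm has access to the vectors, and constructs new ones.

We know of no earlier polynomial algorithm for arbitrary coefficients.

## 1.2 Our contributions

**Theorem 2.** Over any field, a deterministic algorithm using polynomially many field operations and equality tests finds a 2-sparse factorization of $M$, or reports that none exists. For rational $M$, the task can be done without error in expected polynomial time in the bit model. Randomness is used only to choose a prime.

**Corollary 3.** Suppose $M$ has an exact NMF that is a 2-sparse factorization, and that its real 2-sparse factorization is unique up to scaling and permutation. Then this NMF can be computed within the bounds of Theorem 2.

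**Theorem 4.** For rational $M$, it is NP-hard to decide whether there is

(a) a 3-sparse factorization;

(b) a 2-sparse factorization with $A\ge0$ and $W\ge0$.

Theorem 2 assumes no centers, general position or subset separability. Unlike [1, 4], it requires noiseless data and does not allow additional dense rows. The exponent in its running time is large.

The proof uses classical tools: gain graphs [13], ears and series reductions [14], and the star–mesh transformation. Lemma 16 adapts the known "rolling" operation on biased graphs. To our recollection, 2-SAT also appears in [11]. The main new steps are a class of constraints closed under elimination of a vertex, and a reduction of the remaining ambiguity to 2-SAT.

**Structure of the paper:** Chapter 2 collects elementary facts. Chapter 3 introduces the constraints and their reduction lemmas. Chapter 4 gives the algorithm, and Chapter 5 proves hardness.

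# Chapter 2. Preliminaries and Background

## 2.1 Algebraic preliminaries

A *circuit* is a minimal dependent set. A set $E$ of points is *connected in $V$* if there is no decomposition $V=V_1\oplus V_2$ into nonzero subspaces with $E\subset V_1\cup V_2$.

We use two standard matroid facts [14]. A spanning set splits into connected components whose spans form a direct sum. Any two points of a connected set lie on a common circuit. The components and the circuit can be found in polynomial time.

## 2.2 Geometric view

Fix a frame. A 2-sparse point is an edge joining the vertices in its support, and is a *loop* if it is itself a vertex. Two distinct points with the same two ends form a *digon*. A set that is connected in its span has a connected graph.

**Lemma 5.** Let $S$ be a set of 2-sparse points with connected graph, and let $\hat F$ be the face spanned by their ends. Then either $S$ spans $\hat F$, or it spans a hyperplane of $\hat F$ containing no vertex.

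*Proof.* A functional on $\hat F$ that vanishes on $S$ is determined, along edges, by its value at one vertex. If it vanishes at one vertex, it vanishes at all of them. ∎

In the second case we call $S$ and its span *balanced*. After scaling, the points of a balanced set are differences of vertices, and its circuits are the cycles of its graph.

**Lemma 6.** If $F$ is spanned by 2-sparse vectors, then $V/F$ has a frame in which the image of every 1-sparse vector is 1-sparse.

*Proof.* Taking the quotient by one 2-sparse point either kills a vertex or makes two vertices proportional. Repeat. ∎

**Lemma 7.** A line containing four 2-sparse points is a face.

*Proof.* Otherwise three coordinates are nonzero on the line. Each vanishes at only one of its points, but one of them must vanish at every 2-sparse point. ∎

## 2.3 Stars

**Definition 8.** A finite set $Z$ of vectors is a *star* if there is a vector $h$, its *hub*, such that $z-h$ is 1-sparse for all $z\in Z$.

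**Lemma 9.** Suppose all differences of $Z$ are 2-sparse, but $Z$ is not a star. Then either

(a) only two coordinates vary on $Z$; or

(b) $|Z|=4$, exactly three coordinates vary, and each splits $Z$ into two pairs.

*Proof.* Use Hamming distance, and suppose at least three coordinates vary. Some two elements have distance two. Translate them to $0$ and $(a,b,0,\dots,0)$.

An element with a nonzero coordinate beyond the first two has exactly one such coordinate, and begins with $(a,0)$ or $(0,b)$. By symmetry, assume $(a,0,t,0,\dots)\in Z$ with $t\ne0$. Then $(a,0,0,\dots)$ is a hub unless an element of the second kind exists.

That element must be $(0,b,t,0,\dots)$. No other vector is within distance two of all four elements, so (b) holds. ∎

# Chapter 3. Constraint formulation

Eliminating a vertex leaves conditions on the other vertices that are not all sparsity conditions. We enlarge the problem to record them.

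## 3.1 Instances

**Definition 10.** An *instance* on $V$ has three kinds of constraints. A *solution* is a frame satisfying all of them.

1. A set $E$ of points, each of which must be 2-sparse.
2. *Star constraints*: affinely independent sets $Z\ni0$ of three or four vectors, each of which must be a star.
3. *Menus*: each is a subspace $D$ of dimension one or two, with a list of sets of at most two points of $D$. The subspace must be a face, and some listed set must consist of vertices.

To *mark* a point is to add a menu requiring it to be a vertex. The instance is *connected* if $E$ is connected in $V$.

If a constraint lies in a face $F$, its validity depends only on the vertices in $F$. For a star, this follows by setting the other coordinates of its hub to zero.

Call a point *covered* if it belongs to $E$ or lies on a line containing four points of $E$. By Lemma 7, covered points are 2-sparse whenever all points of $E$ are. We observe three conventions.

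- A point is added to $E$ only if it is not already covered. This also applies when reading the input.
- After every step we add, subject to that rule, the differences of each star constraint, each one-dimensional menu space, and three points of each two-dimensional menu space.
- We reject if $|E|>2(\dim V)^2$.

The first two conventions do not change the solutions. The third is valid because no line receives more than four points.

An instance on a subspace $F$ is a *reduction of $I$ to $F$* if its solutions are exactly the restrictions of those solutions of $I$ in which $F$ is a face. Rejection stands for an instance with no solutions. All our reductions also lift solutions in polynomial time.

## 3.2 Lemmas

**Lemma 11 (Elimination).** A reduction to any hyperplane $H$ can be computed in polynomial time. It preserves connectedness.

*Proof.* Write $H=\ker y$, and let $X$ be $E\setminus H$ scaled so that $y=1$. We seek a frame of $H$ and a last vertex $b$ with $y(b)=1$. The points of $X$ are 2-sparse exactly when

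$$x-b\ \text{ is 1-sparse for every }x\in X. \tag{3.1}$$

Keep the constraints lying in $H$, and add all differences of $X$ to $E$. Assuming that the old points of $E$ are 2-sparse, we translate each remaining constraint into a restriction on $b$.

*Stars.* A constraint $Z\not\subset H$ holds exactly when, for some $\eta$, its elements with $y\ne\eta$ lie on an affine line parallel to $b$. For necessity, take $\eta=y(h)$ for a hub $h$. For sufficiency, let $h$ be the element of that affine line at level $\eta$. If $y(z)=\eta\ne y(z')$, then $z'-z=tb+(h-z)$ with $t\ne0$. This difference is covered, so $h-z$ is 1-sparse.

Thus $Z$ imposes nothing if all but one of its elements have the same level. If $Z$ has three elements at three levels, then $b$ must be one of its three normalized differences. These lie on an affine line, whose direction must be a vertex because they are 2-sparse. In all other cases at most one $b$ is possible.

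*Menus.* A one-dimensional menu outside $H$ determines $b$. For a two-dimensional menu $D\not\subset H$, mark $D\cap H$. The menu then restricts $b$ to the affine line $D\cap\{y=1\}$, or to a listed subset of it.

Let $\Omega$ be the set of $b$ allowed by all these restrictions. It remains to express that (3.1) holds for some $b\in\Omega$.

*Case 1: $|\Omega|\le1$.* Reject if $\Omega$ is empty. Otherwise mark every nonzero $x-b$.

*Case 2: $\Omega$ lies in an affine line $\ell$ whose direction $w$ must be a vertex.* Mark $w$. The elements of $X\cap\ell$ then satisfy (3.1). For each other $x\in X$, the line $D_x=\operatorname{span}(x-\ell)$ must be a face with vertices $w$ and $x-b$.

If $D_x=D_{x'}$ for some $x\ne x'$, then $b$ lies on the affine line through $x,x'$, and we return to Case 1. Otherwise put a menu on each $D_x$ with entries $\{x-b\}$, $b\in\Omega$. If $\Omega=\ell$, use just the empty entry.

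In a solution of the new instance, the second vertex of $D_x$ is $x-b_x$ for a unique $b_x\in\Omega$. Moreover,

$$x-x'=(x-b_x)-(x'-b_{x'})+(b_x-b_{x'}).$$

The three terms are multiples of distinct vertices, and the first two are nonzero. Since $x-x'$ is 2-sparse, $b_x=b_{x'}$. This common value satisfies (3.1). If $X\subset\ell$, any $b\in\Omega$ works.

*Case 3: $b$ is unrestricted.* We must express that $X$ is a star. The differences already do this if $|X|\le2$. By Lemma 9, they also do so if $|X|\ge5$ and $X$ has affine dimension at least three. If $X$ is affinely independent of size three or four, add a translate as a star constraint.

Otherwise $X$ is affinely dependent and has affine dimension at most two. Any hub $h$ lies in its affine hull: dependence forces $h\in X$, or two elements of $X$ on the same axis through $h$. Hence the direction space $D$ of $X$ must be a face. If $\dim D=1$, mark it.

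If $\dim D=2$, then $X$ must lie on two affine lines parallel to the vertices of $D$. Form a menu by considering each affine line $\ell$ through two elements of $X$:

- If $|X\setminus\ell|=1$, list the direction of $\ell$.
- If $X\setminus\ell$ spans an affine line not parallel to $\ell$, list the pair of directions.

These are exactly the possibilities.

*Connectedness.* Suppose the new points split as $H=H_1\oplus H_2$. Every covered point lies in a summand. For any three elements of $X$, two of their differences lie in the same summand, and therefore so does the third. So all differences of $X$ lie in one summand, say $H_1$. Then $(H_1+\operatorname{span}X)\oplus H_2$ splits the old instance. ∎

A *series functional* is a nonzero functional that vanishes on all menu spaces and on all but at most two points of $E$. We can search for one, also subject to vanishing on a given subspace, by trying all pairs of points.

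**Lemma 12.** Let $I$ be connected, with $\dim V\ge2$, and let $y$ be a series functional. Any solution can be changed into one having $H=\ker y$ as a facet and retaining all the old vertices that lie in $H$.

*Proof.* By connectedness, exactly two points $e,f\in E$ lie outside $H$. Scale them so that $y=1$, and project onto $H$ along $e$. Lemma 6 gives a frame of $H$ that retains the old vertices in $H$ and satisfies all constraints lying there.

In this frame $f-e=s_f-s_e$ for some 1-sparse $s_e,s_f$. Add the vertex $b=e-s_e=f-s_f$. All of $E$ is now 2-sparse.

Consider a star constraint $Z\not\subset H$. Its differences outside $H$ are covered, and so are proportional to $e$ or $f$. An affinely independent set has pairwise nonproportional differences. Hence $Z$ has three elements, two at the same level. By the preceding proof, it imposes nothing on $b$. ∎

An *ear* of a subspace $F$ is a subset of $E\setminus F$ that is independent in $V$ but is a circuit modulo $F$. It is *short* if it does not span $V/F$.

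If $I$ is connected and $0\ne F\ne V$, an ear is easy to find. Choose a basis $B\subset E$ of $V/F$. Some point of $E\setminus F$ lies outside $\operatorname{span}B$, and its fundamental circuit modulo $F$ is an ear.

**Lemma 13.**

(a) If $F$ is a face of a solution and $C$ is an ear of $F$, then $F+\operatorname{span}C$ is a face.

(b) Let $I$ be connected and let $F\ne0$ have codimension $c\ge15$. Suppose $F$ is spanned by 2-sparse vectors in some solution. Suppose also that every nonzero functional vanishing on $F$ is nonzero on at least three points of $E$. Then a short ear can be found in polynomial time.

*Proof.* (a) The graph of $C$ in $V/F$ is connected. If it were balanced, it would have no loops, so no point of $C$ would have an end in $F$. Its dependence would then hold in $V$. Lemma 5 now gives the claim.

(b) Find an ear $C$, and suppose it is not short. Search for $z\in E\setminus(F\cup C)$ and distinct $e,f\in C$ such that $z$ lies in the span of $C\setminus\{e,f\}$ modulo $F$, but not in $V$. The fundamental circuit of such a $z$ is a short ear. We show that the search succeeds.

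Use the frame of $V/F$ from Lemma 6. The graph of $C$ is connected, with $c$ vertices and $c+1$ edges, and at least two edges meet every vertex. Count loops twice, and call vertices of degree at least three *special*. There are at most two special vertices, of total degree at most six. So at most fourteen vertices lie within distance two of a special vertex. Choose another vertex $v$. By hypothesis, some $z\in E\setminus C$ meets $v$.

Let $u$ be a nonspecial vertex that is not an end of $z$. Deleting the two edges of $C$ at $u$ leaves a basis of the facet opposite $u$, and this facet contains $z$. If the search fails, $z$ lies in the span of those remaining edges in $V$.

Since $C$ is independent in $V$, all these expressions for $z$ coincide. They therefore use only edges whose ends are special or are ends of $z$. Some edge $g$ that is used meets $v$, so $g$ and $z$ have the same ends $v,v'$. Neither end has a special neighbor, so no other edge that is used meets them.

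Thus $z$ is proportional to $g$ modulo $F$. Proper subsets of $C$ are independent modulo $F$, so $z$ is proportional to $g$ in $V$. This contradicts $z\notin C$. ∎

**Lemma 14.** Let $I$ be connected, and let $F\ne0$ have codimension between 2 and 14. Suppose $F$ has no short ear and no series functional vanishes on it. Then a connected reduction to $F$ can be computed in polynomial time.

*Proof.* Put $X=E\setminus F$, $U=\operatorname{span}X$ and $D=U\cap F$. Connectedness gives $D\ne0$. Every covered point outside $F$ lies in $U$. By our conventions, every constraint therefore lies in $F$ or in $U$.

Consider a solution with face $F$, and let $O$ be its set of vertices outside $F$. An ear exists and spans $V/F$, so the graph on $O$ is connected. Each vertex of $O$ has at most one edge to $F$, since two would form a short ear. Call the vertices of $F$ met by $X$ *attachments*.

We claim that $U$ is a face, that $\dim D\le2$, and that each vertex of $D$ equals

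$$F\cap\operatorname{span}S\quad\text{for some }S\subset X,\ |S|\le15. \tag{3.2}$$

If there is one attachment, it spans $D$. Then $U$ is a face by Lemma 5, and any ear gives (3.2).

Otherwise take a shortest path in $X$ between distinct attachments. It is an ear, so it visits all of $O$. By minimality there are exactly two attachments, and every other point of $X$ is a loop or forms a digon with an edge of the path inside $O$.

There must be such another point. If $X$ were just the path, then $U$ would be balanced and would contain no menu space. The coordinate of any vertex of $O$ would then be a series functional vanishing on $F$.

Hence $U$ is a face. The path from either attachment to the loop or digon, together with that loop or digon, gives (3.2). This proves the claim.

Reject if $\dim D>2$. Otherwise consider each frame of $D$ made of points of the form (3.2). Mark its vertices, and impose on $U$ the constraints not lying in $F$. Try all complete flags of $U$ that start with a marked vertex and add one point of $X$ at a time. For each flag, apply Lemma 11 from the top down and check the final one-dimensional instance. This takes polynomial time because $\dim U\le16$.

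Every solution with face $F$ has such a flag of faces, since the graph of $X$ is connected. List the successful frames of $D$ in a menu, and add it to the constraints lying in $F$. A solution of this instance lifts by gluing it along $D$ to the stored frame of $U$.

Finally, any splitting of the new instance has $D$ inside one summand. Adding $U$ to that summand would split $I$. ∎

# Chapter 4. Simplex recovery

## 4.1 Recovery from a known face

**Theorem 15.** Given a connected instance $I$ and a subspace $F\ne0$, one can compute a connected reduction $I_F$ to $F$ in polynomial time.

*Proof.* While $V\ne F$, do the following. If a series functional vanishes on $F$, reduce to its kernel. By Lemma 12, no attainable frame of $F$ is lost.

Otherwise start with $F'=F$, and enlarge it by menu spaces and short ears for as long as it stays proper. Search for short ears by Lemma 13(b) in codimension at least 15, and exhaustively in smaller codimension. Every solution with face $F$ has $F'$ as a face.

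If the final codimension is at least 15, all menus lie in $F'$. Lemma 13(b) then shows that no such solution exists, and we reject. Otherwise reduce to $F'$ by Lemma 11 or Lemma 14.

Each round lowers the dimension. The size of $E$ is bounded by convention, and each round adds at most one star constraint and $O(|E|)$ menus. Each new menu has length polynomial in $|E|$, or is no longer than an existing one. So the total work is polynomial. ∎

Instances of dimension at most two are easy. A star constraint there says that one of its three differences is a vertex. It suffices to try the frames formed from these differences, the points in menus, and one fixed basis.

Define **Try**$(I)$ as follows. Solve $I_F$ for every point $F$ of $E$, every line $F$ spanned by two points of $E$, and every menu space $F$. Lift any solution found.

Call $I$ *plain* if it has no menus and none of its solutions has a loop or a digon. If $I$ is solvable and Try fails, then $I$ is plain. In that case no line contains four points of $E$, so all differences of star constraints belong to $E$.

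## 4.2 Recovery without a known face

**Lemma 16.** In any solution of a connected plain instance, every facet is spanned by points of $E$.

*Proof.* Suppose this fails for the facet opposite $b$. By Lemma 5, deleting $b$ from the graph leaves a balanced component $Q$, possibly a single vertex. Scale its vertices so that its edges are differences. Since $E$ spans $V$, it contains a point $v+tb$ with $v\in Q$.

Replace every $q\in Q$ by $q+tb$. All points of $E$ remain 2-sparse, and one becomes a loop.

Consider a star constraint with hub $h$. It is unaffected unless $z-h=aq$ for some element $z$, some $q\in Q$ and $a\ne0$. In that case, since its differences lie in $E$, every other $z'-h$ is either $aq'$ with $q'\in Q$, or a multiple of $b$. So $h-atb$ is a hub in the new frame. We have a solution with a loop, a contradiction. ∎

The next lemma treats the configuration at which our reductions stop.

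**Lemma 17.** Let $I$ be connected and plain. Suppose we are given a circuit $C\subset E$ spanning a hyperplane $H$, distinct $e,f\in C$, and $x_0\in E\setminus H$. Put $T=C\setminus\{e\}$, and call the points of $(E\cap H)\setminus C$ *chords*. Assume that

1. every chord has a nonzero coefficient of $f$ in the basis $T$;
2. in some solution, $H$ contains no vertex, $e$ meets one end of $x_0$, and $f$ meets the other.

Then a solution can be found in polynomial time.

*Proof.* Let $H=\ker y$ and $d=\dim V$. Scale $Y=E\setminus H$ so that $y=1$, and scale the vectors of $C$ to sum to zero. Define known functionals $\varphi_g$ by

$$v=y(v)x_0+\sum_{g\in T}\varphi_g(v)\,g .$$

*The form of the solution.* In the assumed solution, $C$ is a Hamiltonian cycle. Scale its vertices to have $y=1$. Label them $b_0,\dots,b_{d-1}$ so that $e$ joins $b_{d-1}$ to $b_0$, and $x_0$ joins $b_0$ to $b_j$. There is no loop or digon, so $1\le j\le d-2$. For an ordering $g_1,\dots,g_{d-1}$ of $T$,

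$$b_0=x_0-\delta\sum_{g\in T}\varepsilon_g\,g,\qquad b_k=b_{k-1}+\kappa g_k. \tag{4.1}$$

Here $\varepsilon_{g_k}$ is 1 for $k\le j$ and 0 otherwise. The scalars $\kappa,\delta,\kappa-\delta$ are nonzero, and $f\in\{g_j,g_{j+1}\}$.

For any ordering and any bits $\varepsilon_g$, formula (4.1) defines a frame. Put

$$u_g=(\varphi_g+\delta\varepsilon_g y)/\kappa .$$

The coordinates of $v$ in that frame are the successive drops in the sequence

$$y(v),\ u_{g_1}(v),\ \dots,\ u_{g_{d-1}}(v),\ 0. \tag{4.2}$$

By Lemma 16, the facets opposite $b_0$ and $b_j$ in the assumed solution contain points $x$ and $x'$ of $Y$, respectively. Thus

$$\kappa-\delta=\varphi_{g_1}(x),\qquad \delta=\varphi_{g_{j+1}}(x')-\varphi_{g_j}(x').$$

There are polynomially many possibilities for $(\kappa,\delta)$, and we try them all. It remains to choose the bits and the ordering.

*A preorder.* For a chord $z$, let $P_z\subset T$ be its support. The assumed solution shows that its coefficients are constant on $P_z$. Given the bits of $g$ and $g'$, write $g\preceq g'$ if both of the following hold.

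- For every $x\in Y$, we have $u_g(x)=1$, or $u_g(x)=u_{g'}(x)$, or $u_{g'}(x)=0$.
- For every chord $z$: if both bits are 1, then $g\in P_z$ implies $g'\in P_z$; if both bits are 0, then $g'\in P_z$ implies $g\in P_z$.

The first condition at $x_0$ forces $\varepsilon_g\ge\varepsilon_{g'}$, because $\delta/\kappa\notin\{0,1\}$. It follows that $\preceq$ is transitive.

*The clauses.* Require the following of the bits.

(i) Any two elements of $T$ are comparable.

(ii) For each $g$, the map $(y-u_g,\ u_g)$ sends every star constraint to a star in the standard frame of $K^2$.

(iii) If $g\preceq g'$ but not $g'\preceq g$, the map $(y-u_g,\ u_g-u_{g'},\ u_{g'})$ sends every star constraint to a star in the standard frame of $K^3$.

Each requirement involves at most two bits. Together they form a 2-SAT instance, which is solvable in polynomial time [15].

*The clauses are satisfiable.* Take the bits of the assumed solution. For $x\in Y$, the sequence (4.2) has the form $1,\dots,1,\theta,\dots,\theta,0,\dots,0$. For a chord, $P_z$ is an interval containing $f$. Hence $g_k\preceq g_l$ whenever $k<l$, which gives (i). The maps in (ii) and (iii) sum the coordinates over disjoint blocks. They preserve 1-sparsity, and therefore stars.

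*Every satisfying assignment gives a solution.* Order $T$ consistently with $\preceq$ and use (4.1). The points of $C$ are 2-sparse. For $x\in Y$, the sequence (4.2) changes at most twice.

For a chord, $P_z$ consists of a final segment of the elements with bit 1 and an initial segment of those with bit 0. It is an interval, so the chord is 2-sparse.

Suppose a star constraint fails, and apply Lemma 9. If only the coordinates $p<q$ vary, then (ii) fails at $g_q$.

Otherwise three coordinates $p<q<s$ vary. On this constraint, $u_{g_q}-u_{g_s}$ is coordinate $q$, so it is nonzero on four distinct points of $E$. If $g_q$ and $g_s$ were comparable in both directions, this functional would vanish on $E\setminus\{g_q,g_s\}$. So they are strictly ordered, and (iii) fails. Both cases are impossible. ∎

## 4.3 The algorithm

A branch is abandoned if a reduction rejects or a required object does not exist. Any frame found is lifted, checked and returned.

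---

**Algorithm 1. Finding a frame**

**Input:** A connected instance $I$.

1. If $\dim V\le2$, solve it directly. Otherwise run Try$(I)$. If this fails and $I$ has a menu, reject.
2. If there is a series functional, reduce to its kernel and return to Step 1.
3. Let $F$ be a point of $E$. Add short ears, using Lemma 13(b), until its codimension $c$ is at most 14. Reject if the search fails.
4. List the intersections of $c-1$ hyperplanes, each spanned by $F$ and $c-1$ points of $E$. For each such $\hat F$ of dimension $\dim F+1$, run Algorithm 2 on $(I_{\hat F},F)$. When $c=1$, take $\hat F=V$.
5. Replace $I$ by $I_F$ and return to Step 1.

---

**Algorithm 2. The balanced branch**

**Input:** A connected instance $I$ and a hyperplane $H$ in which $E\cap H$ is connected.

1. Run Try$(I)$. Choose $x_0\in E\setminus H$.
2. For each ordered pair of distinct $e,f\in E\cap H$, find a circuit $C\subset E\cap H$ containing both. Perform Steps 3–5 on a separate copy of $I$.
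3. Reduce to $\operatorname{span}(C\cup\{x_0\})$, put $H=\operatorname{span}C$, and run Try.
4. If a chord $z$ has $f\notin P_z$, replace $C$ by $(C\setminus P_z)\cup\{z\}$. Check that this is a circuit, and return to Step 3.
5. Apply Lemma 17.

---

**Theorem 18.** Algorithm 1 runs in polynomial time and finds a solution whenever one exists.

*Proof.* Each return to Step 1 of Algorithm 1 lowers the dimension. Each round makes polynomially many calls to Algorithm 2, which never calls Algorithm 1. Within Algorithm 2, each replacement shortens $C$, because $|P_z|\ge2$. Theorem 15 and Lemma 17 now give the time bound.

Suppose the current instance is solvable. We may assume that each call to Try fails, so all solvable instances on which it is called are plain. Step 2 preserves solvability by Lemma 12, and Step 3 succeeds by Lemma 13(b).

The set $E\cap F$ stays connected in $F$, since an ear extends to a circuit using points of the previous subspace. Fix a solution. By Lemma 5, $F$ is either a face or balanced. If it is a face, Step 5 preserves solvability.

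If $F$ is balanced, the ends of its edges span a face $\hat F$ of one higher dimension. This face is the intersection of $c-1$ facets, so by Lemma 16 it is listed in Step 4. Follow that call to Algorithm 2, restricting the fixed solution at each reduction.

Both ends of $x_0$ belong to the graph of $E\cap H$. Consider a pair $e,f$ meeting its respective ends. They are distinct, since there is no digon. The circuit $C$ is a cycle through both ends of $x_0$. As $x_0\notin H$, the set $C\cup\{x_0\}$ spans a face, so Step 3 retains the solution.

Step 4 replaces an arc containing neither $e$ nor $f$ by its chord. This preserves all these properties. When no replacement is possible, the hypotheses of Lemma 17 hold, and a solution is found. ∎

## 4.4 Post processing

*Proof of Theorem 2.* Let $E$ be the set of points given by the nonzero rows of $M$, and split it into connected components. Frames of the components combine into a frame of the row space. Conversely, a frame of the row space gives one for each component, by applying Lemma 6 to the span of the others. Run Algorithm 1 on each component, take the vertices as the rows of $W$, and solve for $A$.

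For rational input we must also control the size of the numbers. Represent the points by vectors in $\mathbb Z^r$ with entries bounded by $N$. A *cofactor functional* is a map $v\mapsto\det(v,x_1,\dots,x_{r-1})$, where the $x_i$ are data points.

Over any field in which the data span, the functionals vanishing on a given subset are spanned by cofactor functionals vanishing on that subset. To see this, extend a basis of the subset by data points and take the dual basis.

Given a frame, we can therefore replace its coordinate functionals, one at a time, by cofactor functionals, keeping their independence and all their zeros on the data. So a frame exists exactly when there are $r$ independent cofactor functionals of which at most two are nonzero at each data point.

This condition depends only on the vanishing of integers of absolute value at most $r!\,(r!N^r)^r$. Choose a prime $p$ above this bound, with polynomially many bits. This takes expected polynomial time, using a deterministic primality test. The answer is the same over $\mathbb F_p$, $\mathbb Q$ and $\mathbb R$.

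Run the algorithm over $\mathbb F_p$ and replace its coordinates by cofactor functionals. The same functionals over $\mathbb Q$ give the factorization. ∎

*Proof of Corollary 3.* By uniqueness, the computed factors agree with the NMF up to permutation and nonzero scaling. Choose the signs so that the columns of $A$ are nonnegative. ∎

**Remark.** Lemma 5 gives a sufficient condition for uniqueness. Suppose that, for every vertex, the data points avoiding it span a hyperplane, are connected in it, and do not form a graphic matroid. These points cannot be balanced in any solution, so all $r$ facets are forced.

# Chapter 5. Hardness and Conclusions

## 5.1 Hardness

*Proof of Theorem 4(a).* We reduce from 3-colorability. Given a graph, take the direct sum of a line $L_v$ for each graph vertex $v$ and two further points $a,a'$. Choose distinct points $p_{v,1},p_{v,2},p_{v,3}$ on $L_v$. The data are:

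- nine points, no three on a line, in each of the three-dimensional spaces $L_v+a$ and $L_v+a'$;
- the points $p_{u,i}+p_{v,i}$, for each graph edge $uv$ and each $i\in\{1,2,3\}$.

Given a proper coloring, take as vertices $a$, $a'$, and the two points $p_{v,i}$ on each $L_v$ whose index is not the color of $v$. All data are then 3-sparse.

Conversely, suppose all data are 3-sparse. If four coordinates were nonzero on one of the three-dimensional spaces, one of them would vanish at each of its nine points. Each can vanish at only two, so this is impossible. Hence these spaces are faces, and so are their intersections $L_v$.

Color $v$ by an index $i$ for which $p_{v,i}$ is not a vertex. An edge with both ends colored $i$ would give a data point with four nonzero coordinates. ∎

*Proof of Theorem 4(b).* We reduce from Partition. Let $a_1,\dots,a_{s-1}$ be positive integers with sum $2B$, and put $a_s=-B$. A subset of the positive integers has sum $B$ exactly when all $s$ numbers can be ordered with every partial sum in $[0,B]$.

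Let $e_0,\dots,e_{2s}$ be the standard basis of $\mathbb Q^{2s+1}$, and let $\mathbf 1$ be their sum. For $1\le i\le s$ put

$$w=(0,\mathbf 1+e_0),\qquad P_i=(B,\,2\cdot\mathbf 1+e_i),\qquad N_i=(B+a_i,\,2\cdot\mathbf 1+e_{s+i}).$$

These vectors are nonnegative and independent. The vector

$$w'=w+\sum_iN_i-\sum_iP_i \tag{5.1}$$

is also nonnegative. Let $o$ be a unit vector in a new coordinate. The data are the $P_i$, the $N_i$, and four points on each side of the triangle $o,w,w'$.

In any 2-sparse factorization, Lemma 7 forces $o,w,w'$ to be vertices. The circuit (5.1) has $2s+2$ edges on $2s+1$ vertices, including loops at $w$ and $w'$. At least two of its edges meet each vertex, so its other edges form a path from $w$ to $w'$.

If $A\ge0$, cancellation in (5.1) forces this path to alternate between the $P_i$ and the $N_i$. After positive scaling, its vertices satisfy

$$b_0=w,\qquad b_{2t-1}=P_{\pi(t)}-b_{2t-2},\qquad b_{2t}=N_{\sigma(t)}-b_{2t-1}$$

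for permutations $\pi,\sigma$. Conversely, any two permutations give a factorization with $A\ge0$.

All coordinates of these vertices except possibly the first are nonnegative. The first coordinates are the partial sums of $a_{\sigma(1)},a_{\sigma(2)},\dots$ and their complements to $B$. Hence $W\ge0$ is possible exactly when the Partition instance is solvable. ∎

## 5.2 Conclusions

For exact data lying on edges, center points and general position are not needed. A factorization with two nonzeros per row can be found in polynomial time whenever one exists, and it gives the NMF whenever it is unique. The same algorithm decides whether a linear system is a generalized network after row operations. Unless NP-hard problems are equally tractable, the result extends neither to three nonzeros per row nor to arbitrary instances in which both factors must be nonnegative.

We have not addressed noise, since the algorithm relies on exact rank tests, and we have not tried to reduce its exponent. The intermediate problem, in which $A$ must be nonnegative but $W$ is unrestricted, is also left open.
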